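# Solving structured linear matrix inequalities with a relative margin in nearly cubic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear matrix inequalities (LMI) of control theory involve $p\times p$ matrix variables and a few terms such as $LXL^T$. Evaluating them takes $O(p^3)$ operations, whereas one dense Newton step takes on the order of $p^6$. This paper describes a randomized method that solves no Newton system. Consider a system with $K$ terms, positive definite variables, and matrices of order at most $p$. Suppose that it remains strictly feasible when every term is changed unfavorably by a factor $1\pm\varepsilon$. The method then finds an exact solution, with probability at least $1/2$, in $\tilde O(Kp^3\varepsilon^{-1}\log R)$ real arithmetic operations. Here $R$ bounds the data, the size of a solution of the tightened system, and the inverse of its slack. As an application, generalized eigenvalue problems between sums of such terms are solved to relative accuracy $\varepsilon$, in comparison with all points of condition number at most $\kappa$, in $\tilde O(Kp^3\varepsilon^{-1}\log\kappa)$ operations.

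*Keywords:* Linear matrix inequalities; Semidefinite programming; Relative accuracy; Randomized methods

## 1. Introduction

In control applications, the unknowns of an LMI are matrices that enter the constraints through a small number of products [3]. This paper deals with systems of the form

$$A_i(X):=B_i+\Psi_i(X)-\Phi_i(X)>0\quad(i=1,\dots,m),\qquad X_j>0\quad(j=1,\dots,n),\tag{1}$$

where

- the variables $X_j$ and the data $B_i$ are symmetric matrices of order at most $p$, and inequalities refer to the semidefinite order,
- each $\Psi_i$ and each $\Phi_i$ is a sum of *congruence terms* $LX_jL^T$ and *trace terms* $\mathrm{Tr}(QX_j)D$ with $Q,D\ge0$,
- $K$ is the total number of terms, and every variable and every $A_i$ has at least one term.

The form (1) is quite general. Cross products are covered by the identity

$$2(L_1XL_2^T+L_2XL_1^T)=(L_1+L_2)X(L_1+L_2)^T-(L_1-L_2)X(L_1-L_2)^T.\tag{2}$$

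A free symmetric variable is a difference of two positive definite variables, and a free rectangular variable is an off-diagonal block of one. The Lyapunov inequality and the $H_\infty$ test problem of [10, Section 5] both have the form (1) with $K=O(1)$.

Gahinet and Nemirovski [10] showed that the Projective Method solves such problems in a number of iterations that is logarithmic in the condition number of a solution. They also used the structure to assemble the Newton system in $O(p^4)$ operations. Its factorization still costs on the order of $p^6$, compared with $p^3$ for a Lyapunov or Riccati equation. They observed, finally, that a relative accuracy of a few percent is usually enough in control. This raises the question of whether that accuracy can be reached at cubic cost while keeping the logarithmic dependence on conditioning. We give a positive answer when accuracy is measured term by term.

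**Margin assumption.** Numbers $0<\varepsilon\le1$ and $R\ge4$ are given. The matrices $B_i$ and the values of all terms at $X=I$ have norm at most $R$. Moreover, there is a point $X^*$ with $0\le X_j^*\le RI$ for all $j$ and

$$B_i+(1-\varepsilon)\Psi_i(X^*)-(1+\varepsilon)\Phi_i(X^*)\ge R^{-1}I\quad\text{for all }i.\tag{3}$$

Every solvable system (1) satisfies this assumption for some $\varepsilon$ and $R$. Congruence transformations of the variables and of the constraints change $R$, but not $\varepsilon$. In particular, a bad choice of state-space coordinates affects only $R$. For the inequality $X-\mathsf AX\mathsf A^T>0$, the admissible $\varepsilon$ is comparable to the distance from the spectral radius of $\mathsf A$ to $1$, however far $\mathsf A$ is from being normal.

The method described below has the following features.

- Under the Margin Assumption, it finds an exact solution of (1) with probability at least $1/2$ in $\tilde O(Kp^3\varepsilon^{-1}\log R)$ operations and $O(Kp^2)$ storage (Theorem 9). No feasible starting point is needed.
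- It solves the fractional problem "minimize $\lambda$ subject to $\Phi(X)\le\lambda\Psi(X)$" to relative accuracy $\varepsilon$, in comparison with all points of condition number at most $\kappa$, in $\tilde O(Kp^3\varepsilon^{-1}\log\kappa)$ operations (Theorem 10). No margin is assumed there.
- After initialization, it uses only matrix–vector products and low-rank updates.

The symbol $\tilde O$ hides powers of $\log K$, $\log p$, $\log(1/\varepsilon)$ and $\log\log R$ (or $\log\log\kappa$). Real arithmetic, comparisons, square roots, and uniform, exponential or Gaussian samples have unit cost.

For $K=O(1)$ there are on the order of $p^2$ decision variables. The best bound known to us for general semidefinite programs of this size is $p^{9/2+o(1)}$ up to logarithmic factors, and it relies on fast matrix multiplication [11, 19]. Theorem 9 improves on it whenever $\varepsilon\ge p^{-c}$ with $c<3/2$, using conventional arithmetic only. Conjugate gradients exploit the structure [21], but their worst-case iteration count is of the order of the number of decision variables. Cubic cost per iteration is available for special classes such as single-input Kalman–Yakubovich–Popov inequalities [20]. The standard bounds for gradient methods [14, 15] are polynomial in $R$. Width-independent methods avoid this dependence for packing and covering problems in scalar variables [1, 2, 7], but they do not apply to (1). See [16] for barrier methods in relative scale and [17] for interior-point methods for fractional problems.

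Several ingredients are borrowed. Progress is measured by the growth of a determinant against a linear invariant, as in [10]. Low-rank steps in the geometry of $\log\mathrm{Det}$ appear in [13]. The use of extrapolation to offset sampling error follows the stochastic primal–dual method of [5], and random clocks were used for acceleration in [9]. We also use outer-product sampling [8] and greedy quasi-Newton updates [4, 18]. The main new step is a pair of random rank-two updates whose variance and dissipation are governed by the same quadratic form, even though the matrices involved do not commute.

Section 2 fixes the notation and reduces (1) to a normal form. Section 3 presents the algorithm and bounds its number of steps. Fractional and linear objectives are treated in Section 4, and the cost of a step in Section 5.

## 2. Notation and preliminaries

The following conventions are used throughout.

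- Tuples of matrices are identified with block-diagonal matrices, and $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$.
- $\|\cdot\|$, $\|\cdot\|_{\rm Fro}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $|\cdot|$ is the Euclidean norm of a vector.
- $\mathrm{sym}(Q)=(Q+Q^T)/2$.
- $\mathcal A=\Psi-\Phi$ and $\mathcal P=\Psi+\Phi$, with adjoints $\mathcal A^*$ and $\mathcal P^*$. For $Y\ge0$ we have $\pm\mathcal A^*Y\le\mathcal P^*Y$.

### 2.1. Local norms

For $Z=FF^T>0$ and symmetric $Q$, put $|Q|_Z=\|F^TQF\|_*$. This does not depend on the factor $F$, and it equals $\langle Z,Q\rangle$ when $Q\ge0$. If $0<Y\le2Z$, then $|Q|_Y\le2|Q|_Z$.

**Lemma 1.** *If $Z>0$ and $P=\mathcal P^*Z>0$, then $|\mathcal AE|_Z\le|E|_P$ for every symmetric $E$ with the block structure of $X$.*

**Proof.** Diagonalize $P^{1/2}EP^{1/2}$ block by block. This gives $E=\sum\mu_kw_kw_k^T$ with $w_k^TPw_k=1$ and $\sum|\mu_k|=|E|_P$. For each $w=w_k$,

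$$|\mathcal A(ww^T)|_Z\le\langle Z,\Psi(ww^T)+\Phi(ww^T)\rangle=w^TPw=1.\qquad\square$$

We also use the following consequence of $-\log(1+x)\le-x+x^2$. For symmetric $U$ with $\|U\|\le1/2$,

$$-\log\mathrm{Det}(I+U)\le-\mathrm{Tr}\,U+\|U\|_{\rm Fro}^2.\tag{4}$$

### 2.2. Elementary systems

Call a system $B+\mathcal AX>0$ *elementary* with parameters $(\theta,R)$, where $0<\theta\le1/27$ and $R\ge4$, if

- all terms are congruence terms, each LMI has at most three terms, and each variable occurs in at most five terms,
- $X_j>0$ and $RI-X_j>0$ are among the LMIs, for every $j$,
- $\|B\|\le R$, and $\|L\|^2\le R$ for every term,
- there is a point $X^*$ such that

$$S^*:=B-R^{-1}I+\mathcal AX^*-2\theta\,\mathcal PX^*\ge0.\tag{5}$$

Such a point satisfies $R^{-1}I\le X^*\le RI$. The *size* $N$ is the sum of the orders of all variables and all LMIs.

**Lemma 2.** *Under the Margin Assumption, one can construct in $O(Kp^3)$ operations an elementary system whose variables include $X_1,\dots,X_n$ and whose solutions all solve (1). Its matrices have order less than $2p$, its size is $O(Kp)$, and its parameters $(\theta,R')$ satisfy*

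$$\theta^{-1}=O(\varepsilon^{-1}\log(2Kp)),\qquad\log R'=O(\log(KpR)).$$

**Proof.** See Appendix A. □

## 3. The strict feasibility problem

Until Theorem 9, the system is elementary with parameters $(\theta,R)$. Put $B'=B-R^{-1}I$.

### 3.1. The algorithm

The method moves a point $\bar X$ with a positive definite velocity $X$ while a time $t$ runs from $0$ to $1$. It keeps the slack

$$S=R^{-1}I+tB'+\mathcal A\bar X\tag{6}$$

positive definite. At $t=1$ we have $S=B+\mathcal A\bar X$, so $\bar X$ is then a solution. Write $Y=S^{-1}$, and introduce the potential

$$\Pi=\langle X^{-1},X^*\rangle-\log\mathrm{Det}(X^{-1}X^*)-\log\mathrm{Det}\,S.\tag{7}$$

It is used only in the analysis.

To see the mechanism, consider first the ideal motion

$$\frac{d\bar X}{dt}=X,\qquad\frac{d(X^{-1})}{dt}=-(\mathcal A-\theta\mathcal P)^*Y.$$

Differentiation of (7) gives

$$\frac{d\Pi}{dt}=-\langle Y,S^*+\theta\mathcal PX^*\rangle-\theta\langle Y,\mathcal PX\rangle.$$

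The potential can fall by only $O(N\log R)$, so $\int\langle Y,\mathcal PX\rangle\,dt=O(N\theta^{-1}\log R)$. The integrand also bounds the speed of $X^{-1}$ in its local *nuclear* norm, up to a constant factor. The trajectory is therefore about as long as $N\theta^{-1}\log R$ rank-one steps of constant relative size.

The difficulty is that steps of constant size have second-order errors much larger than the gain $\theta$. We cancel these errors by accompanying each step of $X$ with a jump of $\bar X$.

The inverse $Y$ is never formed. The method stores instead a block-diagonal matrix $Z=FF^T$ such that

$$\|\Theta\|\le\tfrac12,\qquad\Theta:=F^TSF-I.\tag{8}$$

This implies $S>0$ and $\frac23Z\le Y\le2Z$. Let $\ell$ be the least even integer with $2^{-\ell}\le\theta/4$, and define

$$P=\mathcal P^*Z,\qquad\pi_j=\langle P_j,X_j\rangle,\qquad Y'=\sum_{k=0}^{\ell-1}(I-ZS)^kZ,\qquad G=-(\mathcal A-\theta\mathcal P)^*Y'.\tag{9}$$

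We have $P>0$ because $X_j>0$ is one of the LMIs. Put $\pi=\sum_j\pi_j$ and $\eta=1/24$.

**Algorithm 3** (*Feasibility algorithm for elementary systems*).
Start from $t=0$, $\bar X=0$, $X=RI$ and $Z=RI$. Variable $j$ has a Poisson clock of rate $\pi_j/\eta$. LMI $i$ has a counter, initially zero, that grows at the rate $\|F_i^T(B'+\mathcal AX)_iF_i\|_{\rm Fro}$.

*Step 1.* Increase $t$, with $d\bar X/dt=X$ and with $X$ and $Z$ fixed, until one of the following happens. If $t=1$, return $\bar X$. If a clock rings, go to Step 2. If the counter of an LMI reaches $1/8$ (an *alarm*), go to Step 3 for this LMI.

*Step 2.* If clock $j$ has rung, draw the matrices $\Delta$ and $E$ of Section 3.2 from the current state, and set

$$X_j^{-1}\leftarrow X_j^{-1}+\Delta,\qquad\bar X_j\leftarrow\bar X_j+E.$$

Go to Step 3 for all LMIs that contain $X_j$.

*Step 3.* For each LMI concerned, refresh $Z_i$ as in Section 3.3 and reset the counter to zero. Go back to Step 1.

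The next lemma compares $G$ with $G^0:=-\mathcal A^*Y$.

**Lemma 4.** *If (8) holds, then $\pm G\le3P$ and*

$$\tfrac\theta3P\le\tfrac\theta2\mathcal P^*Y\le G-G^0\le\tfrac{3\theta}2\mathcal P^*Y\le3\theta P.\tag{10}$$

**Proof.** We have $S^{1/2}Y'S^{1/2}=I-(I-S^{1/2}ZS^{1/2})^\ell$. Since $\ell$ is even, $0\le Y-Y'\le\frac\theta4Y$. Hence $\pm G\le(1+\theta)\mathcal P^*Y\le3P$. Next,

$$G-G^0=\theta\mathcal P^*Y+(\mathcal A-\theta\mathcal P)^*(Y-Y'),$$

and the last summand lies between $-\frac\theta2\mathcal P^*Y$ and $\frac\theta2\mathcal P^*Y$. The outer inequalities in (10) follow from $\frac23Z\le Y\le2Z$. □

### 3.2. Determination of the random steps

Fix $j$, take square factors $X_j=TT^T$ and $P_j=CC^T$, and define

$$M=C^TT,\qquad H=C^{-1}G_jT=(C^{-1}G_jC^{-T})M,\qquad g_j=\|H\|_{\rm Fro}^2.$$

Then $\|M\|_{\rm Fro}^2=\pi_j$, and $\|C^{-1}G_jC^{-T}\|\le3$ by Lemma 4. The velocity will be updated along $M^TH=T^TG_jT$ and the position along $-HM^T$. The first product is sampled by rows and the second by columns.

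Write $m_a^T,h_a^T$ for the rows of $M,H$, and $m^b,h^b$ for their columns. Note that $|h^b|\le3|m^b|$ and $g_j\le9\pi_j$.

- Choose a row $a$ with probability $q_a=(|m_a|^2+|h_a|^2/9)/(2\pi_j)$, and put

$$U=\frac{\eta}{\pi_jq_a}\,\mathrm{sym}(m_ah_a^T),\qquad\Delta=T^{-T}UT^{-1}.$$

  With the remaining probability $1-\sum q_a\ge0$, put $U=\Delta=0$.

- Choose a column $b$ with probability $|m^b|^2/\pi_j$, and put

$$V=-\frac{\eta}{|m^b|^2}\,\mathrm{sym}\big(h^b(m^b)^T\big),\qquad E=C^{-T}VC^{-1}.$$

**Lemma 5.** *Assume (8), and let $r_j=\pi_j/\eta$ be the rate of clock $j$. Then $\|U\|_*\le1/8$ and $\|V\|_*\le1/8$ for every outcome, and*

$$r_j\,\mathbb E\,\Delta=G_j,\qquad r_j\,\mathbb E\|U\|_{\rm Fro}^2\le2\eta g_j,\tag{11}$$

$$r_j\,\mathbb E\,V=-\mathrm{sym}(HM^T),\qquad r_j\,\mathbb E\|V\|_*^2\le\eta g_j.\tag{12}$$

**Proof.** See Appendix B. □

In particular, $X$ remains positive definite. Moreover $|E|_P=\|V\|_*$, so Lemma 1 gives

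$$|\mathcal AE|_Z\le\|V\|_*\le\tfrac18.\tag{13}$$

### 3.3. Refreshing the approximate inverse

Consider one LMI and drop its index. A *test* computes unit vectors $u_+$ and $u_-$ such that

$$u_\pm^T(I\pm\Theta)u_\pm\ge\lambda_{\max}(I\pm\Theta)-\tfrac18.\tag{14}$$

Tests are randomized, and we assume for now that they are all correct.

If $|u^T\Theta u|<1/8$ for both vectors, then $\|\Theta\|\le1/4$ and the refresh ends. Otherwise, take one with $|u^T\Theta u|\ge1/8$, put $v=Fu$, and make the rank-two *correction*

$$Z\leftarrow\frac{vv^T}{v^TSv}+\Big(I-\frac{vv^TS}{v^TSv}\Big)Z\Big(I-\frac{Svv^T}{v^TSv}\Big).\tag{15}$$

Then update $F$ and test again. Formula (15) is the BFGS update of an approximate inverse of $S$.

To count the corrections, put $\beta=|B'|_Z$. By Lemma 1, the speed of the slack in Step 1 satisfies

$$|B'+\mathcal AX|_Z\le\beta+\pi.\tag{16}$$

**Lemma 6.** *Condition (8) holds throughout the run. Up to any time $\tau$, the number of alarms is at most $8\int_0^\tau(\pi+\beta)\,dt$. If $k$ rings have occurred by then, the number of corrections is at most*

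$$140\Big(\int_0^\tau(\pi+\beta)\,dt+\frac k8\Big).$$

**Proof.** Let $\hat Z=S^{1/2}ZS^{1/2}$, which has the same eigenvalues as $I+\Theta$, and let $w=S^{1/2}v/|S^{1/2}v|$. The correction replaces $\hat Z$ by

$$ww^T+(I-ww^T)\hat Z(I-ww^T).$$

This keeps the spectrum in $[1/2,3/2]$. Initially, and after each refresh, $\|\Theta_i\|\le1/4$. Before the next refresh, Step 1 changes $\Theta_i$ by at most $1/8$, by the definition of the counter. Step 2 changes it by at most $1/8$, by (13), and is followed at once by a refresh. This proves (8).

By (16), the counters together grow at a rate of at most $\pi+\beta$. This gives the bound on alarms.

Now consider, summed over all LMIs,

$$\mathcal D=\mathrm{Tr}(\hat Z-I)-\log\mathrm{Det}\,\hat Z\ge0.$$

It vanishes initially. When $S$ varies with $Z$ fixed,

$$d\mathcal D=\langle I-(I+\Theta)^{-1},\,F^T\,dS\,F\rangle\le|dS|_Z.$$

By (13) and (16), the total increase of $\mathcal D$ is thus at most $\int_0^\tau(\pi+\beta)\,dt+k/8$.

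For a correction, put $s=1+u^T\Theta u$. Then $w^T\hat Z^{-1}w=1/s$, and therefore $w^T\hat Zw\ge s$. The trace of $\hat Z$ changes by $1-w^T\hat Zw\le1-s$, and its determinant is multiplied by $w^T\hat Z^{-1}w=1/s$. So $\mathcal D$ decreases by at least $s-1-\log s$. This exceeds $1/140$ when $|s-1|\ge1/8$. □

### 3.4. Complexity

Let $\mathcal L\Pi$ be the expected rate of change of the potential. It is the derivative of $\Pi$ in Step 1, plus the sum over $j$ of $r_j$ times the expected jump in Step 2. Refreshes do not change $\Pi$.

**Lemma 7.** $\mathcal L\Pi\le-\frac\theta6(\pi+\beta)$.

**Proof.** Step 1 contributes

$$-\langle Y,B'+\mathcal AX\rangle=-\langle Y,B'\rangle+\langle G^0,X\rangle.\tag{17}$$

The update of $X_j^{-1}$ changes $\Pi$ by $\langle\Delta,X_j^*\rangle-\log\mathrm{Det}(I+U)$, and $\mathrm{Tr}\,U=\langle\Delta,X_j\rangle$. By (4) and (11), its contribution is at most

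$$\langle G_j,X_j^*-X_j\rangle+2\eta g_j.\tag{18}$$

The update of $\bar X_j$ adds $\mathcal AE$ to $S$, and $|\mathcal AE|_Y\le2\|V\|_*\le1/4$ by (13). By (4), it changes $\Pi$ by at most $\langle G_j^0,E\rangle+4\|V\|_*^2$. Put $H^0=C^{-1}G_j^0T$. By (12),

$$r_j\,\mathbb E\langle G_j^0,E\rangle=-\mathrm{Tr}(C^{-1}G_j^0C^{-T}HM^T)=-\langle H^0,H\rangle.$$

By (10), $\|H-H^0\|_{\rm Fro}\le3\theta\|M\|_{\rm Fro}=3\theta\sqrt{\pi_j}$. The contribution of this update is therefore at most

$$-g_j+3\theta\sqrt{\pi_jg_j}+4\eta g_j\le-\tfrac12g_j+4\eta g_j+\tfrac92\theta^2\pi_j.\tag{19}$$

Since $6\eta<1/2$, the multiples of $g_j$ in (18) and (19) have a nonpositive sum. This is the cancellation announced in Section 3.1. Adding (17)–(19) gives

$$\mathcal L\Pi\le\big[\langle G,X^*\rangle-\langle Y,B'\rangle\big]-\langle G-G^0,X\rangle+\tfrac92\theta^2\pi.$$

By (10) and $\theta\le1/27$, the last two terms total at most $-\theta\pi/6$. By (10) and (5), the bracket is at most $-\langle Y,S^*+\frac\theta2\mathcal PX^*\rangle$.

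Finally, $B'=S^*+2\theta\mathcal PX^*-\mathcal AX^*$. Lemma 1 and $Z\le\frac32Y$ give

$$\beta\le\langle Z,S^*+(1+2\theta)\mathcal PX^*\rangle\le\tfrac4\theta\langle Y,S^*+\tfrac\theta2\mathcal PX^*\rangle.$$

So the bracket is at most $-\theta\beta/4$. □

**Proposition 8.** *If all tests are correct, Algorithm 3 almost surely returns a solution. The expected total number of rings, alarms and corrections is at most $J=cN\theta^{-1}\log R$, where $c$ is an absolute constant.*

**Proof.** Initially, the eigenvalues of $X^{-1}X^*$ lie in $[R^{-2},1]$ and $S=R^{-1}I$. Hence $\Pi(0)\le N(1+2\log R)$.

At any time, positivity of the slacks of the LMIs $X_j>0$ and $RI-X_j>0$ gives $\|\bar X_j\|\le R$. Hence $\|S\|\le4R^2$. The first two terms of (7) have a nonnegative sum, so $\Pi\ge-N\log(4R^2)$. The potential can thus never be more than $6N\log R$ below its initial value.

Let $\tau_k$ be the smaller of $1$ and the time of the $k$-th ring or alarm. Each event changes $X$ and $Z$ by a bounded factor. Up to $\tau_k$, the rates, the jumps and $\Pi$ are therefore bounded by a deterministic constant. Dynkin's formula for piecewise deterministic processes [6] then gives

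$$\mathbb E\,\Pi(\tau_k)-\Pi(0)=\mathbb E\int_0^{\tau_k}\mathcal L\Pi\,dt.$$

By Lemma 7,

$$\mathbb E\int_0^{\tau_k}(\pi+\beta)\,dt\le36N\theta^{-1}\log R.$$

The expected number of rings up to $\tau_k$ equals $\eta^{-1}\,\mathbb E\int_0^{\tau_k}\pi\,dt$, and Lemma 6 bounds the other two counts. None of these bounds depends on $k$. By monotone convergence they hold for the whole run. The run thus has finitely many events and reaches $t=1$, where $B+\mathcal A\bar X=S>0$. □

Together with the cost of one event, which is established in Section 5, this yields the main result.

**Theorem 9.** *Let the system (1) satisfy the Margin Assumption, and put $\Lambda=\log(2Kp\,\varepsilon^{-1}\log R)$. There is a randomized method that, given the system, $\varepsilon$ and $R$, uses*

$$O\big(Kp^3\,\varepsilon^{-1}\log R\cdot\Lambda^3\big)$$

*operations and $O(Kp^2)$ storage, and returns a solution of (1) with probability at least $1/2$. Otherwise it reports failure. If no point satisfies (3), the same resource bounds hold, and any point returned still solves (1).*

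**Proof.** Apply Algorithm 3 to the elementary system of Lemma 2. Stop after $10J$ rings, alarms and corrections, or if an operation is undefined. Check the output by Cholesky factorizations, at a cost of $O(Kp^3)$.

Each ring causes at most five refreshes, so at most $60J$ tests are made. Implement each test with error probability at most $1/(600J)$. Couple the run with an ideal run in which every wrong answer is replaced by a correct one. The two runs agree with probability at least $9/10$. By Proposition 8 and Markov's inequality, the ideal run ends within the budget with probability at least $9/10$.

By Lemma 13 below, the total cost is $O(Jp^2\log J)$ and the storage is $O(Np)$. Lemma 2 gives $N=O(Kp)$ and $J=O(Kp\,\varepsilon^{-1}\log R\cdot\Lambda^2)$. □

Independent repetitions reduce the failure probability geometrically.

## 4. Fractional and linear objectives

### 4.1. Generalized eigenvalue minimization

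Let $\Phi$ and $\Psi$ be as in (1), with $\Psi(I)>0$ and $\Phi(I)\ne0$. For $X>0$ and $\kappa\ge2$, define

$$\lambda(X)=\min\{\lambda\mid\Phi(X)\le\lambda\Psi(X)\},\qquad\lambda_\kappa=\min\{\lambda(X)\mid I\le X\le\kappa I\}.$$

If $\lambda(X)$ has a minimizer with condition number at most $\kappa$, then $\lambda_\kappa$ is the optimal value.

**Theorem 10.** *Given $\kappa\ge2$ and $0<\varepsilon\le1$, a point $X>0$ with $\lambda(X)\le(1+\varepsilon)\lambda_\kappa$ can be found with probability at least $1/2$ in $\tilde O(Kp^3\varepsilon^{-1}\log\kappa)$ operations. The bound does not depend on the magnitude of the data.*

**Proof.** Apply a congruence to each LMI so that $\Psi(I)=I$, and scale $\Phi$ so that $\max_i\mathrm{Tr}\,\Phi_i(I)=1$. Then $\lambda(I)\le1$. A minimizer $X^*$ for $\lambda_\kappa$ satisfies $\Phi(I)\le\Phi(X^*)\le\lambda_\kappa\kappa I$, so $\lambda_\kappa\ge1/(p\kappa)$.

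Put $\tau=\varepsilon/3$. For a trial value $\lambda\in[1/(p\kappa),1]$, consider the system $\Psi(X)-\lambda^{-1}\Phi(X)>0$. If $\lambda\ge(1+\tau)\lambda_\kappa$, then

$$\Big(1-\frac\tau8\Big)\Psi(X^*)-\Big(1+\frac\tau8\Big)\lambda^{-1}\Phi(X^*)\ge\Big(1-\frac\tau8-\frac{1+\tau/8}{1+\tau}\Big)\Psi(X^*)\ge\frac\tau4I.$$

So the Margin Assumption holds with $\tau/8$ in place of $\varepsilon$ and with $R=4p\kappa/\tau$.

Bisect the interval $[\lambda_-,\lambda_+]=[1/(p\kappa),1]$ at geometric means, using Theorem 9. A success lowers $\lambda_+$ and a failure raises $\lambda_-$. Stop when $\lambda_+\le(1+\tau)\lambda_-$. There are $k=O(\log(\varepsilon^{-1}\log(2p\kappa)))$ trials, and we repeat each one $O(\log(2k))$ times. With probability at least $1/2$, no trial with $\lambda\ge(1+\tau)\lambda_\kappa$ fails. In that case we end with a point such that $\lambda(X)\le\lambda_+\le(1+\tau)^2\lambda_\kappa\le(1+\varepsilon)\lambda_\kappa$. □

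### 4.2. Minimization of a nonnegative linear objective

Let $f(X)=\sum_j\mathrm{Tr}(Q_jX_j)$ with $Q_j\ge0$ and $\mathrm{Tr}\,Q_j\le R$. This covers the minimization of a scalar performance level or of a weighted trace.

**Theorem 11.** *Under the Margin Assumption, let $f_\varepsilon$ be the minimum of $f$ over the points $0\le X^*\le RI$ that satisfy (3). A solution of (1) with*

$$f(X)\le(1+\varepsilon)^2f_\varepsilon+2/R$$

*can be found with probability at least $1/2$ in $\tilde O(Kp^3\varepsilon^{-1}\log R)$ operations.*

**Proof.** Append the scalar inequality $\gamma-f(X)>0$ to (1). The number $\gamma_*=(1+\varepsilon)f_\varepsilon+1/R$ lies in $[1/R,3KR^2]$. For $\gamma_*\le\gamma\le3KR^2$, the enlarged system satisfies the Margin Assumption with $3KR^2$ in place of $R$.

Solve it for $\gamma=3KR^2$. Then bisect $[1/R,3KR^2]$ as in the previous proof, until the ratio of the endpoints is at most $1+\varepsilon$. The last solution found has $f(X)<(1+\varepsilon)\gamma_*$. □

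### 4.3. Robust state feedback

Consider the uncertain system $x_{k+1}=\mathsf A_ix_k+\mathsf B_iu_k$, where $i\in\{1,\dots,m\}$ may change at each step. Let $p$ be the total number of states and inputs.

**Corollary 12.** *Let $\kappa\ge2$ and $0<\varepsilon\le1$ be given, with $\|(\mathsf A_i\ \ \mathsf B_i)\|\le\kappa$ for all $i$. Suppose that a gain $\mathsf F$ with $\|\mathsf F\|\le\kappa$ and a matrix $W$ with $I\le W\le\kappa I$ satisfy*

$$(\mathsf A_i+\mathsf B_i\mathsf F)W(\mathsf A_i+\mathsf B_i\mathsf F)^T\le(1-\varepsilon)W\quad\text{for all }i.$$

*Then a stabilizing gain and a common quadratic Lyapunov function can be found with probability at least $1/2$ in $\tilde O(mp^3\varepsilon^{-1}\log\kappa)$ operations.*

**Proof.** Use one variable $X>0$ of order $p$, partitioned according to states and inputs, and the LMIs

$$X_{11}-(\mathsf A_i\ \ \mathsf B_i)\,X\,(\mathsf A_i\ \ \mathsf B_i)^T>0.$$

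The point $X^*=\binom I{\mathsf F}W\binom I{\mathsf F}^T$ satisfies the Margin Assumption with $\varepsilon/4$ and $R=2\kappa^3/\varepsilon$.

Given any solution $X$, put $\mathsf F'=X_{21}X_{11}^{-1}$. Positivity of the Schur complement gives $X\ge\binom I{\mathsf F'}X_{11}\binom I{\mathsf F'}^T$. Hence $(\mathsf A_i+\mathsf B_i\mathsf F')X_{11}(\mathsf A_i+\mathsf B_i\mathsf F')^T<X_{11}$ for all $i$. □

## 5. Implementation

It remains to bound the cost of Algorithm 3.

**Lemma 13.** *For an elementary system with matrices of order $O(p)$, initialization costs $O(Np^2)$ operations and the storage is $O(Np)$. If each test is allowed an error probability $\gamma$, then each ring, alarm or correction, together with the tests that it triggers, costs*

$$O\big(p^2\log(p/(\theta\gamma))+\log N\big)$$

*operations.*

The proof occupies the next three subsections.

### 5.1. Low-rank linear algebra

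For each variable we store $X_j$, the factors $T$ and $C$, their inverses, and $M=C^TT$. For each LMI we store $Z_i$, the factor $F_i$ and its inverse, the velocity $\dot S_i=(B'+\mathcal AX)_i$, and $F_i^T\dot S_iF_i$.

The factors need not be triangular. If $FF^T+\alpha uu^T>0$ and $w=F^{-1}u\ne0$, then a factor of this matrix is

$$F+\frac{\sqrt{1+\alpha|w|^2}-1}{|w|^2}\,uw^T.$$

A symmetric change of bounded rank is handled as a sequence of rank-one changes, with the positive ones first. Inverses are updated by the Sherman–Morrison formula. A product of a bounded number of matrices changes by bounded rank when one of its factors does, and the change is computed by matrix–vector products.

Step 2 changes $X_j^{-1}$, $X_j$ and $\bar X_j$ by rank at most two, and this affects at most five LMIs. A correction changes $Z_i$ by rank at most two, and this affects at most three matrices $P_j$. In both cases all stored quantities, including the rates of the clocks and counters, are updated in $O(p^2)$ operations.

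### 5.2. Sampling and testing

By (9), a product of $G_j$ with a vector costs $O(p^2\ell)$, where $\ell=O(\log(1/\theta))$. The same is then true of any one row or column of $H$. The row and column norms of $M$ are computed in $O(p^2)$ operations. This suffices for drawing $V$.

The row norms of $H$ are not stored, but the law $q_a$ can still be sampled exactly.

- With probability $1/2$, choose $a$ with probability $|m_a|^2/\pi_j$.
- Otherwise, choose a column $b$ with probability $|m^b|^2/\pi_j$ and compute $h^b$. Then choose $a$ with probability $H_{ab}^2/(9|m^b|^2)$. These probabilities sum to at most $1$, and the remainder is assigned to $U=0$.

The total probability of $a$ is $|m_a|^2/(2\pi_j)+|h_a|^2/(18\pi_j)=q_a$. Once $a$ is known, one more product gives $h_a$, and hence $q_a$ and $U$.

For the tests, we use the following result of [12]. Let $\tau\in(0,1)$ be fixed. Started from a Gaussian vector, the power method for a positive definite matrix of order $p$ attains a Rayleigh quotient of at least $(1-\tau)\lambda_{\max}$ after $O(\log(p/\gamma))$ products, except with probability $\gamma$. By (8), both matrices $I\pm\Theta$ have their spectrum in $[1/2,3/2]$. Taking $\tau=1/12$ gives (14). Each product with $\Theta$ costs $O(p^2)$.

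### 5.3. Scheduling

Between the events that affect them, $\bar X_j$, $S_i$ and the counters are affine functions of $t$. They are stored with time stamps and brought up to date only when needed, at a cost of $O(p^2)$ per block.

The rates of the clocks are constant between events. The waiting time for the next ring is thus exponential with rate $\pi/\eta$, and clock $j$ is the one that rings with probability $\pi_j/\pi$. We keep the $\pi_j$ in a binary tree of partial sums and the alarm times in a heap. Finding the next event and updating these structures costs $O(\log N)$.

Each variable occurs in at most five terms, so the data and the stored matrices occupy $O(Np)$ cells. They are initialized in $O(Np^2)$ operations. This proves Lemma 13. □

## 6. Conclusions

Structured LMIs with a fixed relative margin can be solved at the cost of polylogarithmically many evaluations by conventional matrix multiplication, multiplied by the logarithm of the conditioning. The same is true of generalized eigenvalue problems between sums of positive terms, at fixed relative accuracy. The work grows only linearly in $1/\varepsilon$, up to logarithmic factors.

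The result has limits. Newton methods keep the better bound at very small margins. The margin also depends on how cross products are split in (2), and it may be small for stiff continuous-time models. The analysis assumes exact arithmetic, the constants have not been optimized, and no numerical tests have been made.

## Appendix A

**Proof of Lemma 2.** We compute $\Psi$ and $\Phi$ by two separate circuits. A *gate* $g$ applies a map $\phi_g$, which is a sum of at most two congruence terms, to variables or to earlier gates. Each circuit is built as follows.

- A binary tree of identity gates makes one copy of $X_j$ for each term that uses it.
- A congruence term is a single gate.
- For a nonzero trace term, normalize $\mathrm{Tr}\,Q=1$, so that $\|D\|\le R$. Apply a congruence by a factor of $Q$, padded with zeros to an order $2^k<2p$. Then $k$ gates that each add the two diagonal half-blocks produce $\mathrm{Tr}(QX_j)$. Next, $k$ gates $W\mapsto\mathrm{Diag}(W,W)$ turn this scalar into a multiple of the identity. A congruence by a factor of $D$ completes the term.
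- Binary trees of additions form the sums $\Psi_i$ and $\Phi_i$.

The total order of the gates is $O(Kp)$, and the depth is $d=O(\log(2Kp))$. Each gate and each variable is used in at most two congruence terms altogether.

Write $v_g(X)$ for the value of gate $g$, $d_g$ for its depth, and $c_g=\|\phi_g(I)\|$. Variables have depth $0$. We have $c_g\le2$, except that $c_g\le R$ for the last gate of a term. Products of the $c_g$ along paths are therefore at most $2^dR$. Put

$$\theta=\frac{\varepsilon}{27(d+1)},\qquad R'=16(d+1)2^dR^2,\qquad\rho=\frac4{R'}.$$

Let $e_g=\rho$ for the variables, and let $e_g=\rho+c_g\max e_{g'}$ for a gate, the maximum being over its arguments $g'$. Then

$$e_g\le\rho(d+1)2^dR=\frac1{4R}.$$

Introduce a new variable $X_g$ for each gate, and impose

$$\begin{aligned}
\phi_g(X)+\rho I-X_g&>0&&\text{for the gates of }\Psi,\\
X_g-\phi_g(X)&>0&&\text{for the gates of }\Phi,\\
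B_i-\tfrac1{4R}I+X_{\Psi_i}-X_{\Phi_i}&>0&&\text{for all }i.
\end{aligned}\tag{A.1}$$

Here $\phi_g$ acts on the variables of its arguments, and $X_{\Psi_i},X_{\Phi_i}$ are the variables of the output gates. An empty sum is omitted. Impose also $0<X<R'I$ on all variables. The first three conditions of Section 2.2 then hold.

Consider a solution of (A.1). By induction, $X_g\le v_g(X)+e_gI$ for the gates of $\Psi$, and $X_g\ge v_g(X)$ for the gates of $\Phi$. The third line of (A.1) then gives $A_i(X)>0$.

It remains to verify (5). Put $\nu=(1+2\theta)/(1-2\theta)$, so that $\nu^{d+1}\le e^{5\varepsilon/27}\le1+\varepsilon$. Take $X^*$ from (3) and write $v_g=v_g(X^*)$. Give the original variables the values $X_j^*+\rho I$, and set

$$X_g=\nu^{-d_g}v_g+\tfrac\rho2I\quad\text{for }\Psi,\qquad X_g=\nu^{d_g}(v_g+e_gI)\quad\text{for }\Phi.$$

Multiply the positive terms in (A.1) by $1-2\theta$ and the negative terms by $1+2\theta$. We bound the three resulting lines from below.

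- For a gate of $\Psi$, we have $\phi_g(X)\ge\nu^{1-d_g}v_g$. The first line is thus at least $(\rho-(1+2\theta)\rho/2)I\ge(\rho/4)I$.
- For a gate of $\Phi$, we have $\phi_g(X)\le\nu^{d_g-1}(v_g+(e_g-\rho)I)$. The second line is thus at least $\rho I$.
- By (3), the third line is at least

$$B_i+(1-\varepsilon)\Psi_i(X^*)-(1+\varepsilon)\Phi_i(X^*)-\tfrac3{4R}I\ge\tfrac1{4R}I.$$

Finally, $\|v_g\|\le2^dR^2$, so all the chosen values lie between $(\rho/2)I$ and $(R'/4)I$. The tightened forms of $X>0$ and $R'I-X>0$ are therefore at least $(\rho/4)I$ as well. Since $\rho/4=1/R'$, this proves (5). □

## Appendix B

**Proof of Lemma 5.** Recall that $\|\mathrm{sym}(xy^T)\|_*\le|x||y|$. By the arithmetic-geometric mean inequality,

$$\|U\|_*\le\frac{2\eta|m_a||h_a|}{|m_a|^2+|h_a|^2/9}\le3\eta=\frac18.$$

Rows with $q_a=0$ vanish in both $M$ and $H$, so

$$r_j\,\mathbb E\,U=\sum_a\mathrm{sym}(m_ah_a^T)=\mathrm{sym}(M^TH)=T^TG_jT.$$

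This gives $r_j\,\mathbb E\,\Delta=G_j$. Since $2\pi_jq_a\ge|m_a|^2$,

$$r_j\,\mathbb E\|U\|_{\rm Fro}^2\le\eta\sum_{a:\,q_a>0}\frac{|m_a|^2|h_a|^2}{\pi_jq_a}\le2\eta\sum_a|h_a|^2=2\eta g_j.$$

Similarly, $\|V\|_*\le\eta|h^b|/|m^b|\le3\eta=1/8$. The columns of $M$ are nonzero because $M$ is invertible. Hence

$$r_j\,\mathbb E\,V=-\sum_b\mathrm{sym}\big(h^b(m^b)^T\big)=-\mathrm{sym}(HM^T),$$

$$r_j\,\mathbb E\|V\|_*^2\le\eta\sum_b|h^b|^2=\eta g_j.\qquad\square$$
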